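# Gibbs Sampling, Arbitrary Priors and Total Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the rate of convergence of the two-component Gibbs sampler, up to universal constants, for every one-parameter family with monotone likelihood ratio and every prior. No conjugacy, eigenfunction, smoothness or moment condition is used. The main theorem shows that any reversible totally positive chain is equivalent to the resolvent of an explicit diffusion. This gives the order of the spectral gap, of the higher eigenvalues, and of the asymptotic variance of every ergodic average. It also gives a necessary and sufficient condition for the recurrence of Eaton's chain under an improper prior. A second theorem gives matching upper and lower bounds in total variation, including the dependence on the starting state.

## 1 Introduction

### 1.1 Background

How long must a Gibbs sampler run from a given starting state? Diaconis, Khare and Saloff-Coste studied this question for samplers that alternate between a parameter and an observation. In [6] they diagonalize the chain for six classical families. In [7] they show that a totally positive likelihood makes the chain stochastically monotone for any prior, and that one explicit eigenfunction then yields an upper bound by coupling.

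That eigenfunction comes from conjugacy, so the method says nothing about other priors. Even for conjugate priors, it loses a logarithm for the Beta/Binomial chain and gives no total variation lower bound for the Geometric/Beta chain. For continuous observations it gives upper bounds only in Wasserstein distance.

Other work allows non-conjugate models under different hypotheses. Papaspiliopoulos and Roberts [23] decide whether convergence is uniform, geometric or slower for linear models with specified tails. Quantitative upper bounds are known under strong log-concavity [1], under isoperimetric or Poincaré inequalities [9, 10], and in large-sample limits [2]. Cheeger's inequality [17] is general, but it leaves the spectral gap anywhere between the conductance and its square. Formulas that always have the right order are known for birth and death chains: see Miclo [20] for the gap, and Chen and Saloff-Coste [4] for the mixing time. They rely on nearest-neighbor moves, whereas a Gibbs sampler can jump anywhere.

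This paper shows that total positivity alone is enough for such formulas.

### 1.2 The basic setup

A nonnegative function $k$ of two real variables is $TP_2$ if
$$k(x,y')\,k(x',y)\le k(x,y)\,k(x',y')\qquad\text{for } x<x',\ y<y'. \tag{1}$$
Let $f_\theta(x)$ be probability densities with respect to a $\sigma$-finite measure $\mu$, and suppose they are $TP_2$ in $(\theta,x)$. This covers all one-parameter exponential families and all log-concave location families. Let $\pi$ be any prior with $0<m(x)=\int f_\theta(x)\,\pi(d\theta)<\infty$.

The Gibbs sampler alternately draws $\theta$ given $x$ and $x$ given $\theta$. Each component is a Markov chain, and the joint chain converges at most one step later [6, Lemma 2.4]. With respect to its stationary law $m\,d\mu$, the $x$-chain has transition density
$$\kappa(x,x')=\frac1{m(x)m(x')}\int f_\theta(x)f_\theta(x')\,\pi(d\theta).$$
This kernel is symmetric and positive semidefinite. It is $TP_2$ by the composition formula [14].

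We use the quantile scale. Let $x(u)$, $0<u<1$, be the quantile function of the stationary law, and put $k(u,v)=\kappa(x(u),x(v))$. The chain $U_\ell$ with transition density $k$ has the uniform stationary law, and $x(U_\ell)$ is the $x$-chain. An atom becomes an interval, and from the first step on the chain is conditionally uniform within it. So the change of scale preserves total variation distances at times $\ell\ge1$, the nonzero spectrum, and ergodic averages.

The results are expressed through the stationary flow across a point,
$$Q(s)=P(U_0<s<U_1).$$
If $F_\theta$ is the distribution function of $f_\theta$, then
$$Q(s)=\int F_\theta(x)\,(1-F_\theta(x))\,\pi(d\theta)\qquad\text{at } s=P(X\le x). \tag{2}$$
Across an atom, $F_\theta$ is interpolated linearly in $s$, so $Q$ is concave there.

The same construction applies to the $\theta$-chain. For that chain, $Q=\mathbf E[P(\theta\le t\mid X)\,P(\theta>t\mid X)]$ at $s=P(\theta\le t)$. This is within a factor of two of the Bayes error for testing $\theta\le t$ against $\theta>t$.

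We show that the sampler is equivalent, up to universal constants, to running the diffusion with generator $(Q^2g')'$ for an exponential time of mean one. Here is an application to a standard non-conjugate model.

*Example (Normal/Student).* Let $X$ be $N(\theta,1)$, and give $\theta$ a Student prior with $\nu>0$ degrees of freedom.

**Theorem 1.1** *For the Normal/Student $x$-chain, the following hold with constants depending on $\nu$.*

*(a) From $x$, order $1+x^2$ steps are necessary and sufficient to bring the total variation distance down to $1/4$.*

*(b) From a fixed $x$ outside the interquartile range of $m$, the distance after $\ell\ge2$ steps lies between $c\,\ell^{-\nu/2}$ and $C_x(\ell/\log \ell)^{-\nu/2}$.*

*(c) The proportion of positive values has finite asymptotic variance if and only if $\nu>2$.*

Section 2 states the general theorems and proves the comparison with the diffusion. Section 3 proves the total variation bounds. Sections 4 and 5 treat exponential and location families, and Section 6 treats improper priors.

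## 2 Totally Positive Markov Chains

Let $\mathcal I$ be an open interval with Lebesgue measure. It is $(0,1)$ for a proper prior, and may be unbounded in Section 6. Let $k:\mathcal I^2\to[0,\infty]$ be measurable, symmetric and $TP_2$, with $\int k(u,v)\,dv=1$ for every $u$. We use $0\cdot\infty=0$. Write $K$ for the associated operator, and put
$$\mathcal E(f)=\langle f,f-Kf\rangle=\iint_{u<v}k(u,v)\,(f(u)-f(v))^2\,du\,dv,\qquad Q(s)=\iint_{u<s<v}k(u,v)\,du\,dv .$$
We assume $Q>0$ on $\mathcal I$, since otherwise the chain is reducible. By [14], $K$ preserves monotone functions, and each power $K^\ell$ has a $TP_2$ density.

### 2.1 Convergence of totally positive chains: main statements

For $f\in L^2(\mathcal I)$, define
$$\mathcal D(f)=\inf_g\Big\{\int (f-g)^2+\int Q^2g'^2\Big\},$$
where $g$ ranges over locally absolutely continuous functions in $L^2(\mathcal I)$. Let $Lg=-(Q^2g')'$ be the self-adjoint operator associated with the closed form $\int Q^2g'^2$. Then $\mathcal D(f)=\langle f,L(1+L)^{-1}f\rangle$, which is the Dirichlet form of the resolvent $(1+L)^{-1}$.

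**Theorem 2.1** *For every such chain and every $f\in L^2(\mathcal I)$,*
$$\tfrac1{40}\,\mathcal D(f)\le\mathcal E(f)\le 6\,\mathcal D(f).$$

For the remaining statements take $\mathcal I=(0,1)$. For $s<1/2$, put
$$R_-(s)=\int_s^{1/2}\frac{dt}{Q(t)^2},\qquad R_+(s)=\int_{1/2}^{1-s}\frac{dt}{Q(t)^2},\qquad B=\sup_{s<1/2}\ s\max\{R_-(s),R_+(s)\}.$$

**Corollary 2.1** *(a) The spectral gap of $K$ satisfies*
$$B/8\le 1/\mathrm{gap}\le 200B.$$

*(b) Let $e_j$ and $\mu_j$ be the $j$th min-max values of $1-K$ and $L$. For every $j$,*
$$\frac1{40}\,\frac{\mu_j}{1+\mu_j}\le e_j\le6\,\frac{\mu_j}{1+\mu_j}.$$

*(c) Suppose $K$ is positive semidefinite, as it is for a Gibbs sampler. Let $f\in L^2$ have mean zero, and put $F(s)=\int_0^sf$ and $v(f)=\int f^2+\int F^2/Q^2$. Then the stationary chain satisfies*
$$\tfrac16\,v(f)\le\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{\ell<n}f(U_\ell)\le80\,v(f).$$
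*In particular, the asymptotic variance is finite exactly when $\int F^2/Q^2<\infty$.*

Total variation requires a second quantity, which counts long jumps out of the tails. Let $\operatorname{med}(s)$ be the smallest median of $k(s,\cdot)$, and let $\sigma(s)=\max\{2s,\operatorname{med}(s)\}$. For $u<1/2$, define
$$N(u)=\min\{n:\sigma^n(u)\ge\tfrac12\},\qquad A(u)=\int_u^{1/2}\frac{s-Q(s)}{Q(s)^2}\,ds,\qquad\tau_-(u)=A(u)+N(u),$$
where $\sigma^n$ is the $n$th iterate. Both $A$ and $N$ are nonincreasing, because $Q(s)\le s$ and $\sigma$ is nondecreasing. Also $1\le N(u)\le\log_2(1/u)$.

Define $\tau_+$ in the same way from the reflected kernel $k(1-u,1-v)$. Write $\mathcal U$ for the uniform law, and $K_u^\ell$ for the law of $U_\ell$ given $U_0=u$.

**Theorem 2.2** *Let $\ell\ge1$.*

*(a) For $u<1/4$,*
$$\|K_u^\ell-\mathcal U\|_{TV}\ge\frac12-\frac{104\,\ell}{\tau_-(2u)}.$$

*(b) For $u\le1/2$ and $0<\epsilon<1$, we have $\|K_u^\ell-\mathcal U\|_{TV}\le\epsilon$ whenever*
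$$\ell\ge1000\,\lceil\log_2(4/\epsilon)\rceil\,\big(\tau_-(\epsilon u/32)+\tau_+(\epsilon/32)\big).$$

*(c) For $u\le1/4$ and $s<1/2$,*
$$\|K_u^\ell-\mathcal U\|_{TV}\ge s-\frac{16\,\ell}{R_+(s)}.$$

*The reflected statements hold for starts in the upper half. If $\tau^*=\max\{\tau_-(0+),\tau_+(0+)\}$, the number of steps needed to reach distance $1/4$ from the worst start lies between $\tau^*/416$ and $8000\,\tau^*$. The chain is uniformly ergodic if and only if $\tau^*<\infty$.*

*Remarks 1.* Resolvents of one-dimensional diffusions are classical examples of totally positive kernels [14]. Theorem 2.1 is a converse up to constants.

*2.* The constant $B$ has the form of Muckenhoupt's constant [22] and its discrete version [20]. With $\Phi(s)=Q(s)/s$, the integrand of $A$ is $(1-\Phi)/(s\Phi^2)$. This resembles the average conductance upper bounds of [19, 21]. Here only half-lines are needed, and there is a matching lower bound.

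*3.* The term $N$ cannot be omitted. For a Gaussian autoregression with correlation in $(0,1)$, we have $s-Q(s)=O(s^{1+c})$ for some $c>0$. So $A$ is bounded, although the chain is not uniformly ergodic.

*4.* Stochastic monotonicity cannot replace $TP_2$. Take the binomial chain of Section 4, and at each step draw from the stationary law with probability $n^{-1/2}$. This is Pak's perturbation; see [18, Chapter 18]. The new chain is reversible and monotone, with $1/\mathrm{gap}\le\sqrt n$. Its flow is $O(n^{-1/2})$, so $B$ is at least of order $n$.

*5.* The constants are not optimized. The theorems give orders of magnitude and do not locate a cutoff.

### 2.2 Proof of Theorem 2.1

For any $s,t\in\mathcal I$, let $W(s,t)=\iint_{x<s,\ y>t}k(x,y)\,dx\,dy$. The flow across both $s$ and $t$ is
$$Q(s,t)=W(s\wedge t,\,s\vee t).$$
Let $p(s)=\int_{y>s}k(s,y)\,dy$ and $q(s)=1-p(s)$ be the probabilities of moving up and down from $s$.

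**Lemma 2.1** *The function $Q$ is finite and $1$-Lipschitz, with $Q'=p-q$ almost everywhere. For $s\le t$, put $\beta(s,t)=\int_s^tq/Q$. Then*
$$Q(t)-(t-s)\le Q(s,t)\le Q(s)\,e^{-\beta(s,t)}=\sqrt{Q(s)Q(t)}\,\exp\Big(-\frac12\int_s^t\frac{dr}{Q(r)}\Big). \tag{3}$$

*Proof* Choose a bounded interval $(s,t)$ with $w=\iint_{(s,t)^2}k>0$. For $x<s$, $y>t$ and $u,v\in(s,t)$, (1) gives $k(x,y)k(u,v)\le k(x,v)k(u,y)$. Integration gives $W(s,t)\,w\le(t-s)^2$. Moving either argument by $\delta$ changes $W$ by at most $\delta$. So $W$ is finite everywhere, and the first inequality in (3) holds.

As $s$ increases, a pair $x<y$ starts to contribute to $Q(s)$ at $s=x$ and stops at $s=y$. Hence $Q(t)-Q(s)=\int_s^t(p-q)$. Since $p+q=1$, this also gives the equality in (3).

For the remaining inequality, fix $s<t$ and put $a=\int_{x<s}k(x,t)\,dx$. For $x<s<x'<t<y$, we have $k(x,y)k(x',t)\le k(x,t)k(x',y)$. Integrating over $x,x',y$ gives
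$$W(s,t)\,(q(t)-a)\le a\,(Q(t)-W(s,t)).$$
Thus $a\ge W(s,t)\,q(t)/Q(t)$. Since $a=-\partial_tW(s,t)$ for almost every $t$, integration in $t$ completes the proof. $\square$

We will use the following bound twice. If $z$ is nondecreasing and locally absolutely continuous, and $\varphi\ge0$, then
$$\iint\varphi(s)\varphi(t)\,e^{-|z(s)-z(t)|/2}\,dz(s)\,dz(t)\le4\int\varphi^2\,dz. \tag{4}$$
It follows from $2\varphi(s)\varphi(t)\le\varphi(s)^2+\varphi(t)^2$ and $\int_{\mathbb R} e^{-|r|/2}dr=4$.

*The upper bound.* Write $g(v)-g(u)=\int_u^vg'$. Apply (3), and then (4) with $dz=ds/Q$ and $\varphi=Q^{3/2}|g'|$. This gives
$$\mathcal E(g)\le\iint Q(s,t)\,|g'(s)|\,|g'(t)|\,ds\,dt\le4\int Q^2g'^2. \tag{5}$$
Also $\mathcal E(f-g)\le2\|f-g\|_2^2$. Hence $\sqrt{\mathcal E(f)}\le\sqrt2\,\|f-g\|_2+2\|Qg'\|_2$, and the Cauchy–Schwarz inequality gives $\mathcal E(f)\le6\mathcal D(f)$.

*The lower bound.* We must construct a smooth approximation to $f$. Consider a stationary jump conditioned to cross $s$ upward. Its landing point has law
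$$\rho_s(dy)=\frac{\mathbf 1_{\{y>s\}}}{Q(s)}\Big(\int_{x<s}k(x,y)\,dx\Big)\,dy.$$
Define
$$g(s)=\int f\,d\rho_s,\qquad H=\iint_{s<y}k(s,y)\,(f(y)-g(s))^2\,ds\,dy.$$
We first bound $H$ by $\mathcal E(f)$, and then bound both terms of $\mathcal D(f)$ using $H$.

By (3), $\rho_s\{y>t\}\le e^{-\beta(s,t)}$. So under $\rho_s$, the variable $\beta(s,y)$ is stochastically smaller than a standard exponential variable, and $\int e^{\beta(s,y)/2}\rho_s(dy)\le2$. By the Cauchy–Schwarz inequality,
$$(f(y)-g(s))^2\le2\int e^{-\beta(s,y')/2}\,(f(y)-f(y'))^2\,\rho_s(dy').$$
For $x<s<\min\{y,y'\}$, symmetry and (1) allow us to exchange the endpoints of two jumps:
$$k(s,y)\,k(x,y')\le k(x,s)\,k(y,y').$$
Insert these two bounds into $H$ and integrate over $x<s$. The result is
$$H\le2\iint_{\mathcal I^2} k(y,y')\,(f(y)-f(y'))^2\left[\int_{s<y'}\frac{q(s)}{Q(s)}\,e^{-\beta(s,y')/2}\,ds\right]dy\,dy'.$$
The bracket is at most $2$, because $\partial_s\beta(s,y')=-q(s)/Q(s)$. Therefore
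$$H\le8\,\mathcal E(f). \tag{6}$$

For $h=1$, $f$ or $f^2$, put $M_h(s)=\iint_{x<s<y}k(x,y)h(y)\,dx\,dy$. As in Lemma 2.1, $M_h$ is locally absolutely continuous, with
$$M_h'(s)=\int_{y>s}k(s,y)h(y)\,dy-q(s)h(s).$$
Here $M_1=Q$ and $g=M_f/Q$. Let $S=M_{f^2}-M_f^2/Q$. Differentiation gives
$$S'(s)=\int_{y>s}k(s,y)(f(y)-g(s))^2\,dy-q(s)(f(s)-g(s))^2, \tag{7}$$
$$Q(s)g'(s)=\int_{y>s}k(s,y)(f(y)-g(s))\,dy-q(s)(f(s)-g(s)). \tag{8}$$
We have $0\le S\le M_{f^2}$, and $M_{f^2}$ tends to zero at both ends of $\mathcal I$ by dominated convergence. Integrating (7) therefore gives the identity
$$\int q\,(f-g)^2=H.$$
The weights in (8) have total mass $p+q=1$, so the Cauchy–Schwarz inequality gives $\int Q^2g'^2\le2H$. The triangle inequality in $L^2(\mathbf 1_{\{s<y\}}k(s,y)\,ds\,dy)$ gives
$$\int p\,(f-g)^2\le\big(\sqrt H+\sqrt{\mathcal E(f)}\big)^2.$$
Adding these three estimates and using (6), we find that $g\in L^2$ and
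$$\mathcal D(f)\le\big(24+(1+\sqrt8)^2\big)\,\mathcal E(f)\le40\,\mathcal E(f).\qquad\square$$

### 2.3 Proof of Corollary 2.1

Part (b) is the min-max principle applied to Theorem 2.1.

For (a), Muckenhoupt's form of Hardy's inequality [22] gives
$$\int_0^{1/2}\big(g-g(\tfrac12)\big)^2\le4\,\sup_{s<1/2}sR_-(s)\int_0^{1/2}Q^2g'^2,$$
and likewise on the upper half. So the gap of $L$ is at least $1/(4B)$, and (b) gives $1/\mathrm{gap}\le40(1+4B)$. This is at most $200B$, because $Q(s)\le s$ implies $B\ge1$.

Conversely, take $g(t)=R_-(s\vee t)$ for $t<1/2$ and $g=0$ elsewhere. Then $\operatorname{Var}g\ge\frac12\int g^2\ge\frac12sR_-(s)^2$, while $\mathcal E(g)\le4R_-(s)$ by (5). The upper half is treated in the same way.

For (c), the spectral theorem shows that the asymptotic variance equals $2a-\|f\|_2^2$, where
$$a=\sup_h\{2\langle f,h\rangle-\mathcal E(h)\};$$
see [15]. Since $K$ is positive semidefinite, $a\ge\|f\|_2^2$. So the variance lies in $[a,2a]$. Next,
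$$\sup_h\{2\langle f,h\rangle-\mathcal D(h)\}=\|f\|_2^2+\sup_g\Big\{2\langle f,g\rangle-\int Q^2g'^2\Big\}=v(f).$$
For the last equality, truncation allows us to take $g$ bounded. Then $\langle f,g\rangle=-\int Fg'$ as an improper integral, so the supremum is at most $\int F^2/Q^2$. That value is approached by taking $g'=-F/Q^2$ on increasing compact subintervals and $g'=0$ elsewhere. Theorem 2.1 now gives $v(f)/6\le a\le40\,v(f)$. $\square$

## 3 Total Variation Bounds

### 3.1 A capacity

Let $\gamma$ be a finite measure on $(0,\frac12]$, and let $G(x)=\gamma[x,\frac12]$, with $G=0$ above $\frac12$. Define the potential of $\gamma$ by
$$V\gamma(s)=\frac1s\int Q(s,t)\,\gamma(dt)=\frac1s\int_0^s(G-KG). \tag{9}$$
The second equality holds because both integrals equal $\iint_{x<s<y}k(x,y)(G(x)-G(y))\,dx\,dy$. For $u<1/2$, put
$$\operatorname{Cap}(u)=\sup\big\{\gamma[u,\tfrac12]:\ \gamma\text{ is supported in }[u,\tfrac12],\ V\gamma\le1\text{ on }(0,1)\big\}.$$
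This quantity controls both the upper and the lower bound in Theorem 2.2.

**Lemma 3.1** *For $u<1/2$,*
$$\tau_-(u)/52\le\operatorname{Cap}(u)\le16\,\tau_-(u/2).$$

*Proof* Write $N=N(u)$ and $s_i=\sigma^i(u)$. Thus $s_{i+1}\ge2s_i$, and $s_{N-1}<\frac12\le s_N$.

*Upper bound.* Suppose that $\int Q(s,t)\,\gamma(dt)\le s$ for all $s$. Given $0<a\le b\le\frac12$, multiply by $Q(s)^{-2}$ and integrate over $[a/2,b]$. If $t\in[a,b]$ and $0\le r\le\frac12$, the point $s=t-rQ(t)$ lies in this range. By Lemma 2.1,
$$Q(s,t)\ge(1-r)Q(t),\qquad Q(s)\le(1+r)Q(t).$$
Now $\int_0^{1/2}(1-r)(1+r)^{-2}dr>\frac14$, and $s/Q^2\le2(s-Q)/Q^2+1/s$. Hence
$$\gamma[a,b]\le4\int_{a/2}^b\frac{s\,ds}{Q^2}\le8\int_{a/2}^b\frac{s-Q}{Q^2}\,ds+4\log\frac{2b}a.$$
Apply this with $a=s_i$ and $b=\min\{2s_i,\frac12\}$ for each $i<N$. Almost every point lies in at most two of the ranges of integration.

If $2s_i<t\le\operatorname{med}(s_i)$, every start in $(s_i,2s_i)$ moves above $t$ with probability at least $\frac12$. So $Q(2s_i,t)\ge s_i/2$, which gives $\gamma(2s_i,\operatorname{med}(s_i)]\le4$. Summing over $i$,
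$$\gamma[u,\tfrac12]\le16A(u/2)+(4\log4+4)N\le16\,\tau_-(u/2).$$

*A maximum principle.* For fixed $t$, the function $s\mapsto Q(s,t)/s$ is nonincreasing on $[t,1)$. It is nondecreasing on $(0,t]$, where it is the average over $x<s$ of the nondecreasing function $K(x,(t,1))$.

Suppose $\gamma$ is carried by a compact set on which $V\gamma\le c$. For $s$ outside that set, compare the contribution from each side of $s$ with the potential at the nearest point of the set on that side. This shows that $V\gamma\le2c$ everywhere.

*Lower bound by $A$.* We use the energy argument of classical potential theory [16]. Let $\gamma_0(dt)=(t-Q)Q^{-2}dt$ on $[u,\frac12]$, so its mass is $A(u)$. Put $dz=(1/Q-1/t)\,dt\ge0$. Then $\gamma_0=(t/Q)\,dz$, and (3) gives
$$\frac{Q(s,t)}s\le\sqrt{\frac{Q(s)}s\,\frac{Q(t)}t}\;e^{-|z(s)-z(t)|/2}.$$
By (4) with $\varphi=\sqrt{t/Q}$, we get $\int V\gamma_0\,d\gamma_0\le4A(u)$.

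So the compact set $\{s\in[u,\frac12]:V\gamma_0(s)\le8\}$ carries at least half the mass of $\gamma_0$. By the maximum principle, the restriction of $\gamma_0$ to this set has potential at most $16$. Hence $\operatorname{Cap}(u)\ge A(u)/32$.

*Lower bound by $N$.* For $s\le s'$ and $t'\le t$,
$$W(s,t)\,W(s',t')\le W(s,t')\,W(s',t). \tag{10}$$
To see this, split $(0,s')\times(t',1)$ into four rectangles at $(s,t)$. After cancellation, (10) is the integral of (1) over these rectangles.

Let $i\le j$ and $j+3<N$. Take $s=s_i$, $s'=s_{j+2}$, $t'=s_j$ and $t=s_{j+3}$. Stationarity gives $W(s',t')\ge s'-t'\ge\frac34s'$. Since $t\ge\operatorname{med}(s')$, monotonicity gives $W(s',t)\le\frac12s'$. Thus
$$W(s_i,s_{j+3})\le\tfrac23\,W(s_i,s_j).$$
Since $W(s_i,s_j)\le s_i$, it follows that $\sum_{i\le j<N}Q(s_i,s_j)\le9s_i$. Also $\sum_{j<i}Q(s_j,s_i)\le\sum_{j<i}s_j\le s_i$.

So the measure $\sum_{i<N}\delta_{s_i}$ has potential at most $10$ on its support, and at most $20$ everywhere. Hence $\operatorname{Cap}(u)\ge N/20$. Combining the two lower bounds gives $A(u)+N\le52\operatorname{Cap}(u)$. $\square$

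### 3.2 Lower bounds

*Proof of Theorem 2.2(a)* Start the chain uniformly on $(0,2u)$. Since $K$ is symmetric and monotone, the density of $U_\ell$ is nonincreasing at every step. It is therefore a mixture of uniform densities on intervals $(0,s)$. This representation is the one used by Diaconis and Fill [5].

Let $\gamma$ be admissible for $\operatorname{Cap}(2u)$, with mass $M>0$. By (9), $\mathbf E\,G(U_\ell)$ decreases by at most one per step. It starts at $M$, while $G\le M$ everywhere and $G=0$ above $\frac12$. Hence $P(U_\ell>\frac12)\le\ell/M$.

The function $x\mapsto P_x(U_\ell>\frac12)$ is nondecreasing, so its value at $u$ is at most twice its average over $(0,2u)$. By Lemma 3.1,
$$P_u(U_\ell>\tfrac12)\le\frac{2\ell}{\operatorname{Cap}(2u)}\le\frac{104\,\ell}{\tau_-(2u)}.\qquad\square$$

*Proof of Theorem 2.2(c)* Let $g=0$ below $\frac12$ and $g=1$ above $1-s$, with $g'=Q^{-2}/R_+(s)$ in between. For the stationary chain, the spectral theorem and (5) give
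$$P(U_0<\tfrac12,\ U_\ell>1-s)\le\langle g,g-K^\ell g\rangle\le\ell\,\mathcal E(g)\le\frac{4\ell}{R_+(s)}.$$
By monotonicity, $P_u(U_\ell>1-s)$ is at most the average of this probability over starts in $(\frac14,\frac12)$. That average is at most $16\ell/R_+(s)$. $\square$

### 3.3 The upper bound

*Proof of Theorem 2.2(b)* Two densities with a monotone likelihood ratio cross only once. Their total variation distance is therefore the largest difference between their distribution functions. We use this fact in Steps 2 and 4. Put
$$a=\epsilon u/16,\qquad b=1-\epsilon/16,\qquad\tau=\tau_-(\epsilon u/32)+\tau_+(\epsilon/32),\qquad n=\lceil912\,\tau\rceil\le1000\,\tau.$$

*Step 1: reaching the median.* Let $T$ be the first time that $U_\ell\ge\frac12$, and $T'$ the first time that $U_\ell\le\frac12$. The functions $G_r(x)=\mathbf E_x\min(T,r)$ satisfy $G_0=0$ and
$$G_{r+1}=\mathbf 1_{(0,1/2)}\,(1+KG_r).$$
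They are nonincreasing in $x$ and nondecreasing in $r$, so $G_r-KG_r\le1$.

By (9), the measure $-dG_r$ has potential at most one. So does its restriction to $[a,\frac12]$, and hence $G_r(a)\le\operatorname{Cap}(a)$. Let $r\to\infty$ and argue in the same way for $b$. Lemma 3.1 gives
$$\mathbf E_aT+\mathbf E_bT'\le16\,\tau.$$

*Step 2: contraction on $[a,b]$.* The function $h(x)=\sum_{\ell=0}^n\mathbf E_xU_\ell$ is nondecreasing. By the strong Markov property,
$$h(\tfrac12)\le\mathbf E_a\sum_{\ell=T}^{T+n}U_\ell\le h(a)+\mathbf E_aT.$$
Similarly $h(b)\le h(\frac12)+\mathbf E_bT'$. Writing $F_x^\ell$ for the distribution function of $K_x^\ell$, we obtain
$$\sum_{\ell=0}^n\int_0^1(F_a^\ell-F_b^\ell)=h(b)-h(a)\le16\,\tau. \tag{11}$$

Stationarity gives $\int_0^1F_x^\ell(t)\,dx=t$, and $F_x^\ell(t)$ is nonincreasing in $x$. Hence
$$F_a^\ell(t)\ge t-\tfrac1{16},\qquad F_b^\ell(t)\le t+\tfrac1{16}.$$
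Suppose $\|K_a^n-K_b^n\|_{TV}>\frac12$. The distance is nonincreasing in time, so for each $1\le\ell\le n$ there is a $t$ with $F_a^\ell(t)-F_b^\ell(t)>\frac12$. Then either $F_a^\ell(t)>t+\frac14$ or $F_b^\ell(t)<t-\frac14$.

In the first case, $F_a^\ell-F_b^\ell\ge\frac3{16}-r$ at the point $t+r$, for $0\le r\le\frac3{16}$. In the second case the same holds at $t-r$. So each of these $n$ terms in (11) is at least $9/512$, which contradicts $n\ge912\,\tau$.

For $x\in[a,b]$, the function $F_x^n$ lies between $F_b^n$ and $F_a^n$. Therefore
$$\|K_x^n-K_y^n\|_{TV}\le\tfrac12\qquad\text{for all }x,y\in[a,b]. \tag{12}$$

*Step 3: iteration.* Let $\nu_\ell$ be the law of $U_\ell$ when $U_0$ is uniform on $(0,u)$. Its density is nonincreasing and at most $1/u$. So both $\nu_\ell$ and $\mathcal U$ give mass at most $\epsilon/8$ to the complement of $[a,b]$.

Put $\Delta_j=\|\nu_{jn}-\mathcal U\|_{TV}$. Write $\nu_{jn}-\mathcal U=\Delta_j(\xi-\xi')$, where $\xi,\xi'$ are probability measures with $\Delta_j\xi\le\nu_{jn}$ and $\Delta_j\xi'\le\mathcal U$. By (12),
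$$\Delta_{j+1}\le\Delta_j\iint\|K_x^n-K_y^n\|_{TV}\,\xi(dx)\,\xi'(dy)\le\frac{\Delta_j}2+\frac\epsilon8.$$
Hence $\Delta_j\le2^{-j}+\epsilon/4$. This is at most $\epsilon/2$ when $j=\lceil\log_2(4/\epsilon)\rceil$.

*Step 4: starting from a point.* Let $\nu'_\ell$ be the law of $U_\ell$ when $U_0$ is uniform on $(u,1)$. Then $\mathcal U=u\nu_\ell+(1-u)\nu'_\ell$. Integrating (1) for the density of $K^\ell$ shows that $\nu_\ell$, $K_u^\ell$, $\nu'_\ell$ are increasing in likelihood ratio order.

So the distance from $K_u^\ell$ to each of the other two laws is at most $\|\nu_\ell-\nu_\ell'\|_{TV}$. By convexity,
$$\|K_u^\ell-\mathcal U\|_{TV}\le\|\nu_\ell-\nu'_\ell\|_{TV}=\frac{\|\nu_\ell-\mathcal U\|_{TV}}{1-u}\le\epsilon\qquad\text{for }\ell\ge jn.$$
This proves (b). The worst-case bounds follow by letting $u\to0$ in (a), and by taking $\epsilon=\frac14$ above. $\square$

## 4 Exponential Family Examples

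We write $\asymp$ for equality up to constant factors, which may depend on the prior.

*Geometric/Beta.* Let $f_\theta(j)=\theta(1-\theta)^j$, with a Beta$(\alpha,\beta)$ prior and any $\alpha,\beta>0$. The tail probabilities are $b_n=P(X\ge n)=\mathbf E(1-\theta)^n\sim cn^{-\alpha}$. For $n\ge1$, (2) gives
$$Q(1-b_n)=b_n-b_{2n}\asymp b_n.$$
Concavity across atoms then gives $Q(s)\asymp\min\{s,1-s\}$. So $B<\infty$, and the chain has a spectral gap.

The function $s-Q(1-s)$ is nondecreasing, and equals $b_{2n}\asymp b_n$ at $s=b_n$. Therefore $\tau_+(u)\asymp\log(1/u)$ for small $u$. By Theorem 2.2, order $\log j$ steps are necessary and sufficient from a large state $j$. This supplies the lower bound left open in [7]. It includes $\alpha\le1$, where the stationary law has no mean.

*Binomial with a rough prior.* Let $X$ be Binomial$(n,\theta)$. Let the prior have any fixed density bounded away from zero and infinity on $(0,1)$. Then $m(j)\asymp1/n$.

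As a function of $\theta$, $P_\theta(X>j)$ is the Beta$(j+1,n-j)$ distribution function. By (2), the flow at $s_j=P(X\le j)$ is comparable to the mean distance between two independent draws from this Beta law. The law is log-concave, so that mean is comparable to its standard deviation. Since $Q$ is concave across atoms and $1$-Lipschitz,
$$Q(s)\asymp\sqrt{s(1-s)/n}\qquad\text{on }[s_0,s_{n-1}].$$
On $(0,s_0)$ we have $Q(s)\asymp s$ and $s-Q(s)\le s^2/s_0$, so this interval contributes $O(1)$ to $A$. Since $k=O(n)$, every median is at least $c/n$, and $N=O(\log n)$. The upper end is treated in the same way.

Hence $\tau^*\asymp n$, and order $n$ steps are necessary and sufficient from the worst start. For the uniform prior, this was found by diagonalization in [6], while the coupling bound of [7] gives $n\log n$.

*Data augmentation.* Consider a target of the form $a(\theta)\,b(z)\,e^{\theta T(z)}$, where $z$ ranges over an arbitrary space. Its $\theta$-chain is that of the exponential family of $T(z)$, so all of Section 2 applies. This covers posterior sampling in any one-parameter exponential family with censored, grouped or missing observations. It also covers hierarchical models whose random effects come from such a family, with any prior and any likelihood for the data.

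*The slice sampler.* For a target density $h$ in any dimension, the simple slice sampler [24] alternates between a level $t$ and a point of $\{h>t\}$. The kernel $\mathbf 1_{\{t<y\}}$, with $y$ the value of $h$, is $TP_2$. So Section 2 applies to the chain of levels. Its flow at level $t$ is $\int_{h>t}t(1-t/h)$, which is within a factor of two of $\int_t^{2t}\operatorname{vol}\{h>r\}\,dr$.

## 5 Location Families

Let $X=\theta+\varepsilon$, where $\varepsilon$ has a log-concave density $\psi$ and distribution function $\Psi$. In the original variable $x$, formula (2) gives
$$m=\pi*\psi,\qquad Q=\pi*\big(\Psi(1-\Psi)\big).$$
The diffusion form of Theorem 2.1 becomes $\int(Q/m)^2\,g'(x)^2\,m(x)\,dx$.

*Logistic errors.* Here $\Psi(1-\Psi)=\psi$, so $Q=m$. Thus $-L$ is the generator of the Langevin diffusion for $m$. For every prior, $1/\mathrm{gap}$ is within universal constants of one plus the Poincaré constant of $m$.

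*Proof of Theorem 1.1* The logarithm of the Student density $\pi$ is Lipschitz. Both $\psi$ and $\Psi(1-\Psi)$ are positive with Gaussian tails, so $m(x)\asymp Q(x)\asymp\pi(x)$. The tail probability at $x$ is of order $(1+|x|)^{-\nu}$. On the quantile scale, this gives $Q(s)\asymp s^{1+1/\nu}$ for $s\le\frac12$. Consequently, for $s\le\frac14$,
$$\tau_\pm(s)\asymp s^{-2/\nu},\qquad R_\pm(s)\asymp s^{-1-2/\nu}.$$

Part (a) and the upper bound in (b) now follow from Theorem 2.2(a,b). For the lower bound in (b), use Theorem 2.2(c) with $s$ a small multiple of $\ell^{-\nu/2}$.

In (c), the centered indicator has $|F(s)|=\frac12\min\{s,1-s\}$. By Corollary 2.1(c), its asymptotic variance is finite exactly when $\int_0^{1/2}s^{-2/\nu}ds<\infty$. $\square$

## 6 Improper Priors

Now let $\pi$ be an infinite measure on a parameter interval, finite on compact subintervals, with $0<m(x)<\infty$. The $\theta$-chain is still defined. It is called *locally recurrent* if, for each set $C$ with $0<\pi(C)<\infty$, it returns to $C$ with probability one from almost every point of $C$.

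Eaton [8] proves that this holds if and only if, for each such $C$,
$$\inf\{\mathcal E(h):h\in L^2(\pi),\ h\ge\mathbf 1_C\}=0. \tag{13}$$
He also proves that local recurrence makes the posterior mean of every bounded function of $\theta$ almost admissible under squared error. Recurrence has been studied for particular families in [11, 12, 13]. Theorem 2.1 decides it for every family with monotone likelihood ratio.

Choose an open interval $\mathcal I$ and a nondecreasing map that carries Lebesgue measure on $\mathcal I$ to $\pi$. Define $k$ and $Q$ as in Section 1.2, and assume $Q>0$.

**Theorem 6.1** *The $\theta$-chain is locally recurrent if and only if $\int ds/Q(s)^2$ diverges at both ends of $\mathcal I$.*

*Proof* Averaging a function over the intervals that represent atoms does not increase $\mathcal E$. So we may compute (13) on $\mathcal I$, identifying $C$ with its preimage.

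Suppose the integral diverges at both ends, and let $J$ be a compact subinterval. There are compactly supported functions $g\ge0$, equal to one on $J$, with $\int Q^2g'^2$ arbitrarily small: take $g'$ proportional to $Q^{-2}$ on a long interval on each side of $J$. For $h=\max\{g,\mathbf 1_C\}$, Theorem 2.1 gives
$$\mathcal E(h)\le6\Big(|C\setminus J|+\int Q^2g'^2\Big).$$
Letting $J$ increase to $\mathcal I$ proves (13).

Conversely, suppose the integral converges at one end, say the right one. That end is $+\infty$, because $Q$ is at most the distance to any finite end. Choose $C$ of finite positive measure whose preimage is bounded, and choose a compact set $C'$ of positive measure inside that preimage.

If (13) holds, Theorem 2.1 provides functions $g\in L^2$ that exceed $\frac12$ somewhere in $C'$ and have arbitrarily small $\int Q^2g'^2$. Since $\liminf_{s\to\infty}|g(s)|=0$, the Cauchy–Schwarz inequality gives
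$$\frac14\le\int Q^2g'^2\cdot\int_{\min C'}^\infty\frac{ds}{Q(s)^2}.$$
This is a contradiction. $\square$

For a prior without atoms, the test is the divergence at both ends of
$$\int\frac{\pi(dt)}{r(t)^2},$$
where $r(t)$ is the formal Bayes risk of the one-sided test at $t$. For a normal mean and a prior density with Lipschitz logarithm, $r(t)\asymp\pi(t)\asymp m(t)$. The test then becomes the divergence of $\int dx/m(x)$, which is Brown's diffusion criterion [3].

## References

[1] Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[2] Ascolani, F. and Zanella, G. (2023). Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. arXiv:2304.06993.

[3] Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

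[4] Chen, G.-Y. and Saloff-Coste, L. (2013). On the mixing time and spectral gap for birth and death chains. *ALEA* **10**, 293–321.

[5] Diaconis, P. and Fill, J.A. (1990). Strong stationary times via a new form of duality. *Ann. Probab.* **18**, 1483–1522.

[6] Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* **23**, 151–178.

[7] Diaconis, P., Khare, K. and Saloff-Coste, L. (2010). Gibbs sampling, conjugate priors and coupling. *Sankhyā A* **72**, 136–169.

[8] Eaton, M.L. (1992). A statistical diptych: admissible inferences – recurrence of symmetric Markov chains. *Ann. Statist.* **20**, 1147–1179.

[9] Goyal, A., Deligiannidis, G. and Kantas, N. (2025). Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258.

[10] Gu, A., Shi, B. and Tian, K. (2026). Functional stochastic localization. arXiv:2602.03999.

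[11] Hobert, J.P., Marchev, D. and Schweinsberg, J. (2004). Stability of the tail Markov chain and the evaluation of improper priors for an exponential rate parameter. *Bernoulli* **10**, 549–564.

[12] Hobert, J.P. and Robert, C.P. (1999). Eaton's Markov chain, its conjugate partner and $\mathcal P$-admissibility. *Ann. Statist.* **27**, 361–373.

[13] Hobert, J.P. and Schweinsberg, J. (2002). Conditions for recurrence and transience of a Markov chain on $\mathbb Z^+$ and estimation of a geometric success probability. *Ann. Statist.* **30**, 1214–1223.

[14] Karlin, S. (1968). *Total Positivity*. Stanford University Press, Stanford.

[15] Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104**, 1–19.

[16] Landkof, N.S. (1972). *Foundations of Modern Potential Theory*. Springer, Berlin.

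[17] Lawler, G.F. and Sokal, A.D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* **309**, 557–580.

[18] Levin, D.A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Amer. Math. Soc., Providence.

[19] Lovász, L. and Kannan, R. (1999). Faster mixing via average conductance. *Proc. 31st ACM Symposium on Theory of Computing*, 282–287.

[20] Miclo, L. (1999). An example of application of discrete Hardy's inequalities. *Markov Process. Related Fields* **5**, 319–330.

[21] Morris, B. and Peres, Y. (2005). Evolving sets, mixing and heat kernel bounds. *Probab. Theory Related Fields* **133**, 245–266.

[22] Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* **44**, 31–38.

[23] Papaspiliopoulos, O. and Roberts, G.O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.* **36**, 95–117.

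[24] Roberts, G.O. and Rosenthal, J.S. (1999). Convergence of slice sampler Markov chains. *J. Roy. Statist. Soc. B* **61**, 643–660.
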